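\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\Reg}{\mathcal{R}_{n,k,d,\ell}}
\allowdisplaybreaks

\begin{document}

\title{Secure Exact-Repair Tradeoff Regions\\ Beyond the Single-Corner Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an $(n,k,d,\ell)$ secure exact-repair regenerating code, the data sent to repair any $\ell$ nodes must reveal nothing about the stored file. Shao, Liu, Tian and Shen determined the storage--bandwidth tradeoff region for large $\ell$, where it has one corner point. We determine it, over all linear and nonlinear codes, in parameter ranges that include $k<d$ and two or more corner points. The region is found for every $d$ when $\ell\ge k-3$, and for every $d$ and every $\ell\ge1$ when $k\le5$. For $d\ge2k-3$ it is found whenever the storage of secure Moulin codes stops decreasing by their second mode. For the remaining $d$, the same holds under an additional explicit inequality. For $\ell=1$ and $d\ge k(k-1)$, we also find the minimum storage for every $k\ge3$. The main new tool is a weighted sum of entropy inequalities over shortened versions of the code. The region for general parameters remains open.
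\end{abstract}

\section{Introduction}
A distributed storage system must survive the loss of nodes and replace them at low cost. Regenerating codes \cite{DGW} model both requirements. A file of size $B$ is spread over $n$ nodes of capacity $\alpha$, any $k$ of which recover it. A lost node is rebuilt by downloading $\beta$ from each of $d$ helpers. Under {\em exact} repair, the rebuilt node must equal the lost one.

The best known tradeoff between $\alpha$ and $\beta$ is attained by cascade codes \cite{EM} and by Moulin codes \cite{DLW}. Tian recently proved that it is optimal among all codes when $k=d$ \cite{T1}, and among linear codes for all parameters \cite{T2}. It is also optimal among all codes when $k=4$ \cite{K4}. For general $k<d$, it is not known whether nonlinear codes can do better.

In the {\em secure} problem \cite{PRR,SRK}, the file must be independent of everything that can be sent to repair $\ell$ nodes. Shah, Rashmi and Kumar \cite{SRK} gave a code of minimum bandwidth, whose operating point is called the {\em SRK point}. Extending the cases treated in \cite{TACB}, Shao, Liu, Tian and Shen \cite[Theorem~1]{SLTS} showed that it is the only corner point of the region when $\ell$ is at least a threshold $\ell^*(k,d)$. They also solved the $(7,6,6,1)$ problem, which has two corner points. Ye, Liu, Shum and Yeung \cite{YLSY} lowered the threshold and found its exact value for $k=d=n-1$. Elmahdy, Kleckler and Mohajer \cite{EKM} extended the multi-corner inner bound of \cite{SLTS} to all $n>k=d$. None of these works determines a secure region with $k<d$ and more than one corner point.

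This paper has two main contributions, and neither assumes linearity.
\begin{itemize}
\item We determine the whole region when $\ell\ge k-3$, when $k\le5$, and in a range of smaller $\ell$ where it has two corner points (Theorem~\ref{thm:main}). For example, when $(k,d)=(20,21)$, the theorem of \cite{SLTS} applies for $\ell\ge13$. Theorem~\ref{thm:main} gives one corner point for $\ell\ge6$ and two for $\ell=3,4,5$.
\item For other parameters we determine parts of the boundary. Whenever the SRK point is not the only corner point, we find the supporting line of the edge that leaves it toward smaller storage (Theorem~\ref{thm:edge}). For $\ell=1$, $k\ge3$ and $d\ge k(k-1)$, we find the minimum storage (Theorem~\ref{thm:storage}).
\end{itemize}

The converse builds on Duursma's ordered repair bound and his use of shortened codes \cite{D}. It also uses the conditional copies \cite{ZY} that Tian \cite{T1} introduced to this problem. For $k<d$, Tian's linear converse \cite{T2} relies on a deletion inequality for subspaces. We bypass that inequality for the first two segments of the tradeoff and for one segment near the minimum-storage end. Secrecy is then handled by conditioning on one eavesdropped node at a time, an idea also used in \cite{YLSY}.

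\section{Problem Formulation and Known Results}
We use the model of \cite{SLTS}, with $n>d\ge k>\ell\ge1$. Node $i$ stores a function $\W_i$ of a uniform message $\mathsf M$ and an independent uniform key, and $H(\mathsf M)=B$. Any $k$ nodes determine $\mathsf M$. For each node $j$ and each set of $d$ other nodes, every helper $i$ in the set sends a function $\Sm_{i\to j}$ of $\W_i$, and these $d$ messages determine $\W_j$. The functions may depend on the helper set. The logarithms of the alphabet sizes of $\W_i$ and $\Sm_{i\to j}$ are $\alpha$ and $\beta$. Secrecy means that $\mathsf M$ is independent of all messages that can be sent to any $\ell$ nodes. The region $\Reg$ is the closure of the set of achievable pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$. It is convex by space sharing.

Throughout, let
\[
r:=d-k,\qquad \kappa:=r+1,\qquad K:=k-\ell .
\]
With $0^0=1$, the mode-$m$ cascade parameters of an $(n,i,i+r)$ system are
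\begin{equation}
\alpha_m(i):=\sum_{s=0}^m\binom is r^{m-s},\qquad
\beta_m(i):=\alpha_{m-1}(i-1),\qquad
F_m(i):=i\alpha_m(i)-\binom i{m+1}.
\end{equation}
Pascal's rule gives
\begin{equation}\label{eq:pascal}
\alpha_m(i)-\alpha_m(i-1)=\beta_m(i),\quad
\alpha_m(i)-\kappa\beta_m(i)=\binom{i-1}m,\quad
F_m(i)-F_m(i-1)=(i+r)\beta_m(i).
\end{equation}
As noted in \cite{T2},
\begin{equation}\label{eq:mono}
\frac{\beta_m(i)}{\alpha_m(i)}\quad\text{and}\quad\frac{F_m(i)}{\alpha_m(i)}
\quad\text{are strictly increasing in } m\in[1:i].
\end{equation}
Indeed, $i\beta_m/\alpha_m$ is the mean of $s\in[0:m]$ under the weights $\binom is r^{m-s}$, and $F_m/\alpha_m=i-\frac i{m+1}(1-\kappa\beta_m/\alpha_m)$.

Define
\begin{equation}
P_m=(\bar\alpha_m,\bar\beta_m):=\left(\frac{\alpha_m(k)}{F_m(K)},\frac{\beta_m(k)}{F_m(K)}\right),\qquad m\in[1:K].
\end{equation}
Then $P_1$ is the SRK point. Theorem~1 of \cite{SLTS} states that $\bar\beta\ge\bar\beta_1$ always holds, and that $\Reg=P_1+\mathbb R_{\ge0}^2$ if $F_1(K)\le d+\sqrt{d\ell}$. The least $\ell$ satisfying this inequality is $\ell^*(k,d)$.

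\section{New Results}
Let $M$ be the first mode at which the normalized storage stops decreasing:
\[
M:=\min\{m\in[1:K]:\ m=K\ \text{ or }\ \bar\alpha_{m+1}\ge\bar\alpha_m\}.
\]

\begin{thm}\label{thm:main}
Let $n>d\ge k>\ell\ge1$. We have
\begin{equation}\label{eq:region}
\Reg=\operatorname{conv}\{P_1,\dots,P_M\}+\mathbb R_{\ge0}^2
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $\ell\ge k-3$;
\item $k\le5$;
\item $M=1$;
\item $M=2$ and $d\ge2k-3$;
\item $M=2<K$ and
\begin{equation}\label{eq:cond}
\frac{F_3(K)+\delta}{\alpha_3(k)}\le\frac{F_2(K)}{\alpha_2(k)},
\qquad\text{where }\ \delta:=\frac{\ell rk^3}{6(k+2r)}.
\end{equation}
\end{enumerate}
\end{thm}

Section~\ref{sec:code} shows that every $P_m$ is achievable. Hence $P_1$ is the only corner point if and only if $M=1$, and case~3 contains every parameter set covered by the single-corner theorems of \cite{SLTS,YLSY}. The other four cases go beyond that regime. With $\delta$ replaced by $0$, condition \eqref{eq:cond} reads $\bar\alpha_3\ge\bar\alpha_2$, which already follows from $M=2$. Thus $\delta$ is the price we pay when $k<d<2k-3$.

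For example, case~4 gives, for every $n\ge10$,
\[
\mathcal R_{n,6,9,1}=\left\{(\bar\alpha,\bar\beta):\ \bar\beta\ge\tfrac1{30},\ \ 8\bar\alpha+18\bar\beta\ge3,\ \ \bar\alpha\ge\tfrac{21}{80}\right\}.
\]

The next two results place no bound on the number of corner points.

\begin{thm}\label{thm:edge}
Let $1\le m<K$ and $\bar\alpha_{m+1}\le\bar\alpha_m$. The line through $P_m$ and $P_{m+1}$ supports $\Reg$ in each of the following cases:
\begin{enumerate}
\item $m=1$;
\item $m=2$, and either $d=k$ or $d\ge2k-3$;
\item $\ell=1$ and $m=k-2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:storage}
If $k\ge3$ and $d\ge k(k-1)$, then
\[
\min\{\bar\alpha:(\bar\alpha,\bar\beta)\in\mathcal R_{n,k,d,1}\}
=\bar\alpha_{k-1}=\frac1{k-1}\sum_{s=0}^{k-1}(d-k+1)^{-s}.
\]
\end{thm}

\section{An $(n,k,d,\ell)$ Code Construction}\label{sec:code}
We show that $P_m\in\Reg$ for all $m\in[1:K]$. For $k=d$ these are the points of \cite{SLTS,EKM}. For general $d$, we apply coset coding \cite{OW} to the Moulin code with size parameter $m+1$. Over any field with at least $n$ elements, this is a linear $(n,k,d)$ exact-repair code with the following properties \cite[Theorem~2, Proposition~4, Sections~5 and~6]{DLW}.
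\begin{itemize}
\item[1)] Its storage, bandwidth and file size are $\alpha_m(k)$, $\beta_m(k)$ and $F_m(k)$ symbols.
\item[2)] A repair message does not depend on the helper set. The messages to a node from any $d$ helpers determine those from all helpers. (Each message is linear in a vector of $\mathbb F^d$ attached to its sender, and any $d$ of these vectors form a basis.)
\item[3)] The messages from one helper to $c\le k$ nodes have joint rank at most $\alpha_m(k)-\alpha_m(k-c)$.
\end{itemize}

Relabel the nodes so that $[1:\ell]$ is eavesdropped. The messages $\Sm_{i\to j}$ with $j\le\ell$ and $j<i\le d+1$ determine $\W_1,\dots,\W_\ell$ in turn. By property~2, they determine the eavesdropper's whole view. By property~3 and \eqref{eq:pascal}, the view has rank at most
\[
\sum_{j=0}^{\ell-1}(d-j)\beta_m(k-j)=F_m(k)-F_m(K).
\]
Its kernel therefore has dimension at least $F_m(K)$.

Over a large field, a generic linear map $\pi:\mathbb F^{F_m(k)}\to\mathbb F^{F_m(K)}$ is surjective on each of these $\binom n\ell$ kernels. Use the key to pick a uniform element of $\pi^{-1}(\mathsf M)$, and store it with the Moulin code. Given any view, the stored vector is uniform on a coset of the corresponding kernel, so $\mathsf M$ is still uniform. This achieves $P_m$.

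\section{Proof of the Converse Results}
\subsection{Main Ingredients}
The proof uses three notions.
\begin{itemize}
\item[1)] {\em Repair arrays.} Keep $r$ fixed. A {\em $k$-array} is a family of finite random variables $\W_i,\Sm_{i\to j}$ on $k+r+1$ nodes. Each $\Sm_{i\to j}$ is a function of $\W_i$, and each $\W_j$ is a function of $\Sm_{\to j}:=(\Sm_{i\to j})_{i\ne j}$. No recovery or secrecy condition is imposed. Any $d+1$ nodes of a code form a $k$-array. A set in a subscript denotes the corresponding tuple of variables.

\item[2)] {\em Symmetry.} An array is {\em symmetric} if its joint entropies are invariant under permutations of the nodes. Any array can be symmetrized by combining independent copies of all its relabelings. Up to a common factor, this replaces each entropy by its average over relabelings. For a symmetric array, put
\begin{gather*}
a:=H(\W_1),\qquad b:=H(\Sm_{2\to1}),\qquad F:=H(\W_{[1:k]}),\\
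\varepsilon:=H(\W_1|\Sm_{[2:k]\to1}),\qquad g:=H(\W_1,\Sm_{[2:k]\to1}),\\
h_i:=H(\W_i|\W_{[1:i-1]}),\qquad s_i:=I(\Sm_{i\to1};\W_{[1:i-1]}),\qquad s_1:=0 .
\end{gather*}
Exact repair gives $\varepsilon\le\kappa b$ and $g\le(k+r)b$.

\item[3)] {\em Linear bounds.} A {\em $k$-bound} is a form $\Theta(a,F)=pF-qa$, with $p>0$ and $q\ge0$, such that
\[
(k+r)\,\Theta(a,F)\le g
\]
for every symmetric $k$-array. In particular, $\Theta(a,F)\le b$. It is {\em tight at mode $m$} if $\Theta(\alpha_m(k),F_m(k))=\beta_m(k)$. A convex combination of $k$-bounds is a $k$-bound.
\end{itemize}

To measure how much the messages of one helper overlap, let
\begin{equation}\label{eq:V}
V_i:=\min_{x,\mathcal I}\ \sup_{\U}\Big[\sum_{h\in\mathcal I}I(\Sm_{x\to h};\U)-2I(\W_x;\U)\Big],\qquad i\in[0:k].
\end{equation}
Here $x$ is a node, $\mathcal I$ is a set of $i$ other nodes, and $\U$ is the output of a finite channel with input $\W_x$.

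The following four lemmas concern symmetric $k$-arrays with $k\ge2$. They are proved in the Appendix.

\begin{lemma}\label{lem:bin}
Let $p,w>0$, $q\ge0$ and $0\le u\le(k-1)w$. If every symmetric $k$-array satisfies $pF-qa\le ub+w\varepsilon$, then $(pF-qa)/(u+\kappa w)$ is a $k$-bound.
\end{lemma}

\begin{lemma}\label{lem:order}
We have $V_i\ge0$, and $V_{i+j}\ge V_i+V_j$ for $i+j\le k$. Moreover, for $i\in[1:k]$,
\begin{align}
V_{i-1}&\ge v_i:=(i-1)s_i-2(a-h_i),\label{eq:copy}\\
\sum_{x=i+1}^ks_x&\ge h_i-\varepsilon.\label{eq:order}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:short}
For $j\in[2:k]$,
\begin{multline}\label{eq:short}
3(j+2r)\sum_{i=k-j+1}^kh_i\le j(j+3r+1)h_{k-j+1}
+(j+2r)\Big[\binom j2b-\sum_{i=1}^{j-1}V_i\Big]\\
+(j+3r)\min\{j\varepsilon,\ \kappa(jb-V_j)\}.
\end{multline}
\end{lemma}

\begin{lemma}\label{lem:bounds}
The following $k$-bounds exist.
\begin{itemize}
\item[(a)] The form $F/F_1(k)$, which is tight at mode $1$.
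\item[(b)] One that is tight at modes $1$ and $2$.
\item[(c)] If $k\ge4$ and $r\ge k-3$, one that is tight at modes $2$ and $3$.
\item[(d)] If $k\ge4$, one that is tight at mode $2$ and satisfies
\[
0\le(k+r)\big[\beta_3(k)-\Theta(\alpha_3(k),F_3(k))\big]\le\frac{rk^3}{6(k+2r)}.
\]
For $r=0$ it is therefore also tight at mode $3$.
\item[(e)] If $k\ge3$, one that is tight at modes $k-2$ and $k-1$.
\end{itemize}
\end{lemma}

We now turn $k$-bounds into bounds on the secure file size. Choose $\theta\in[0,1]$ and an $i$-bound $\Theta_i=p_iF-q_ia$ for each $i\in[K+1:k]$. We call these data a {\em selection}. Starting from $(x_K,y_K):=(\theta K,1-\theta)$, define
\begin{equation}\label{eq:rec}
z_i:=x_{i-1}+(i+r)y_{i-1},\qquad x_i:=x_{i-1}+q_iz_i,\qquad y_i:=y_{i-1}-p_iz_i .
\end{equation}
Equivalently, the forms $\phi_i(a,F):=x_ia+y_iF$ satisfy
\begin{equation}\label{eq:phi}
\phi_i(a,F)=\phi_{i-1}\big(a-\Theta_i(a,F),\ F-(i+r)\Theta_i(a,F)\big).
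\end{equation}
Call the selection {\em admissible} if $y_i\ge0$ for all $i\in[K:k]$. In that case \eqref{eq:rec} shows that $x_i,z_i\ge0$ and that $y_i$ is nonincreasing in $i$.

\begin{lemma}\label{lem:secure}
For an admissible selection, every $(n,k,d,\ell)$ secure code satisfies
\begin{equation}\label{eq:secure}
B\le\Big(x_k+\frac{y_kq_k}{p_k}\Big)\alpha+\frac{y_k}{p_k}\beta .
\end{equation}
\end{lemma}

\begin{proof}
Restrict the code to $d+1$ nodes and symmetrize it. For $i\in[K:k]$ let $\mathsf Y_i:=\Sm_{\to[1:k-i]}$, and put
\[
a^{(i)}:=H(\W_k|\mathsf Y_i),\qquad F^{(i)}:=H(\W_{[1:k]}|\mathsf Y_i).
\]
Secrecy and recovery give $B=H(\mathsf M|\mathsf Y_K)\le F^{(K)}\le Ka^{(K)}$. Hence $B\le\phi_K(a^{(K)},F^{(K)})$.

Fix $i>K$ and let $t=k-i+1$. Given a value of $\mathsf Y_i$, the nodes $[1:t-1]$ are constant and the nodes $[t:d+1]$ form an $i$-array. Apply $\Theta_i$ to the symmetrization of this array, and average over the values of $\mathsf Y_i$. With $T:=\Theta_i(a^{(i)},F^{(i)})$, the symmetry of the code gives
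\[
H(\Sm_{k\to t}|\mathsf Y_i)\ge T,\qquad H(\W_t,\Sm_{[t+1:k]\to t}|\mathsf Y_i)\ge(i+r)T .
\]
The variable in the first inequality is a function of $\W_k$ and also of $\Sm_{\to t}$. The tuple in the second is a function of $\W_{[1:k]}$ and also of $\Sm_{\to t}$. Therefore
\[
a^{(i-1)}\le a^{(i)}-T,\qquad F^{(i-1)}\le F^{(i)}-(i+r)T .
\]
Since $x_{i-1},y_{i-1}\ge0$, \eqref{eq:phi} yields $\phi_{i-1}(a^{(i-1)},F^{(i-1)})\le\phi_i(a^{(i)},F^{(i)})$. Thus $B\le x_ka+y_kF$. Finally, use $p_kF-q_ka\le b\le\beta$ and $a\le\alpha$.
\end{proof}

To see when \eqref{eq:secure} is tight, put $\tau_m(i):=\phi_i(\alpha_m(i),F_m(i))$. By \eqref{eq:pascal} and \eqref{eq:phi},
\begin{equation}\label{eq:tau}
\tau_m(i)=\tau_m(i-1)+z_i\big[\beta_m(i)-\Theta_i(\alpha_m(i),F_m(i))\big].
\end{equation}
Call a selection {\em tight at mode $m$} if every $\Theta_i$ is tight at $m$, and either $\theta=0$ or $m=K$. Then $\tau_m(i)=F_m(K)$ for all $i$, so \eqref{eq:secure} is an equality at $P_m$.

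The {\em basic selection} takes $\theta=0$ and the bounds of Lemma~\ref{lem:bounds}(a). It is tight at mode $1$ and has $x_i=0$ and $y_i=F_1(K)/F_1(i)>0$. It recovers $\bar\beta\ge\bar\beta_1$.

\subsection{Proof of Theorem~\ref{thm:edge}}
For $m<K$, an {\em $m$-edge selection} is one that is tight at modes $m$ and $m+1$. It necessarily has $\theta=0$. Lemma~\ref{lem:bounds} provides one in each case of the theorem: use (b) in case~1, (c) or (d) in case~2, and (e) in case~3. In case~2 we have $i\ge K+1\ge4$, and $r\ge k-3$ implies $r\ge i-3$.

For an $m$-edge selection,
\[
x_i+y_i\frac{F_t(i)}{\alpha_t(i)}=\frac{F_t(K)}{\alpha_t(i)},\qquad t\in\{m,m+1\}.
\]
Subtracting these two equations and using \eqref{eq:mono}, we see that $y_i$ has the sign of
\[
\frac{F_{m+1}(K)}{F_m(K)}-\frac{\alpha_{m+1}(i)}{\alpha_m(i)} .
\]
The last ratio increases with $i$, by \eqref{eq:mono} and the identity $\alpha_t(i-1)/\alpha_t(i)=1-\beta_t(i)/\alpha_t(i)$. Consequently,
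\begin{equation}\label{eq:sign}
y_k\text{ has the sign of }\bar\alpha_m-\bar\alpha_{m+1},\text{ and the selection is admissible if }y_k\ge0 .
\end{equation}
The theorem now follows from Lemma~\ref{lem:secure}.

\subsection{Proof of Theorem~\ref{thm:main}}
The lower bound on storage comes from interpolating between two selections.

\begin{lemma}\label{lem:vertical}
Suppose that two selections are tight at mode $m$, that the first is admissible, and that the second has $y_i\le0$ for some $i\in[K:k]$. Then $\bar\alpha\ge\bar\alpha_m$ on $\Reg$.
\end{lemma}

\begin{proof}
Interpolate $\theta$ and the $\Theta_i$ linearly. Every intermediate selection is tight at mode $m$, and $\min_iy_i$ varies continuously, so it vanishes for one of them. That selection is admissible. Its $y_i$ are nonincreasing, so $y_k=0$. Then \eqref{eq:secure} reads $B\le x_k\alpha$, with equality at $P_m$.
\end{proof}

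We first prove \eqref{eq:region} under the hypothesis
\begin{equation}\label{eq:hyp}
\text{an $m$-edge selection exists for every } m\in[1:\min\{M,K-1\}].
\end{equation}
By \eqref{eq:sign}, the selections with $m<M$ are admissible. So the lines through $P_m$ and $P_{m+1}$, $m<M$, support the region.

Next, apply Lemma~\ref{lem:vertical} at mode $M$. The first selection is the $(M-1)$-edge selection, or the basic selection if $M=1$. If $M<K$, the second is the $M$-edge selection, which has $y_k\le0$ by \eqref{eq:sign}. If $M=K$, the second is obtained from the first by setting $\theta=1$, so that $y_K=0$. In both cases $\bar\alpha\ge\bar\alpha_M$.

These bounds imply \eqref{eq:region}. Take $P=(\bar\alpha,\bar\beta)\in\Reg$ and compare $\bar\beta/\bar\alpha$ with the ratios $\bar\beta_m/\bar\alpha_m$, $m\le M$, which increase by \eqref{eq:mono}.
\begin{itemize}
\item If it is at most the first ratio, then $\bar\beta\ge\bar\beta_1$ gives $P\ge P_1$ in both coordinates.
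\item If it is at least the last ratio, then $\bar\alpha\ge\bar\alpha_M$ gives $P\ge P_M$.
\item Otherwise $P=cP_m+c'P_{m+1}$ with $c,c'\ge0$ and $m<M$, and the supporting line gives $c+c'\ge1$.
\end{itemize}
The reverse inclusion was proved in Section~\ref{sec:code}. We now go through the five cases.

Cases 3 and 4: Hypothesis \eqref{eq:hyp} holds by Lemma~\ref{lem:bounds}(b) and~(c).

Case 5: The $1$-edge selection is admissible, so only $\bar\alpha\ge\bar\alpha_2$ remains to be shown. As the second selection in Lemma~\ref{lem:vertical}, take $\theta=0$ and the bounds of Lemma~\ref{lem:bounds}(d). Suppose that it had $y_i>0$ for all $i$. Since $F_2(i-1)\le(i+r)\alpha_2(i-1)$,
\[
\frac{z_i}{i+r}F_2(i-1)\le\tau_2(i-1)=F_2(K)\le F_2(i-1),
\]
so $z_i\le i+r$. The function $i^3/(i+2r)$ is increasing, so \eqref{eq:tau} gives $\tau_3(k)\le F_3(K)+\delta$. On the other hand, $y_k>0$ and \eqref{eq:mono} give
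\[
\frac{\tau_3(k)}{\alpha_3(k)}>\frac{\tau_2(k)}{\alpha_2(k)}=\frac{F_2(K)}{\alpha_2(k)} .
\]
This contradicts \eqref{eq:cond}. Hence some $y_i\le0$, and Lemma~\ref{lem:vertical} applies.

Case 1: Here $K\le3$. Hypothesis \eqref{eq:hyp} holds if $K\le2$, if $d=k$, or if $d\ge2k-3$. Otherwise $K=3$, $r\ge1$ and $d\le2k-4$. Then
\[
F_1(3)\alpha_2(k)-F_2(3)\alpha_1(k)=(3r+6)\binom k2-(3r+8)d
\ge(3r+6)\Big[\binom k2-\frac{11}9(2k-4)\Big]>0 .
\]
Thus $M=1$, and case~3 applies.

Case 2: By case~1, only $k=5$, $\ell=1$ remains. If $d\ne6$, Lemma~\ref{lem:bounds} gives $m$-edge selections for $m=1,2,3$, so \eqref{eq:hyp} holds. If $d=6$, then
\[
(\alpha_1,\alpha_2,\alpha_3)(5)=(6,16,26),\qquad (F_1,F_2,F_3)(4)=(14,40,59),\qquad \delta=\tfrac{125}{42}<3 .
\]
So $M=2$, and \eqref{eq:cond} holds because $62/26<40/16$. Case~5 applies.

\subsection{Proof of Theorem~\ref{thm:storage}}
Let $\ell=1$, and take the $(k-2)$-edge selection given by Lemma~\ref{lem:bounds}(e). By \eqref{eq:last} in the Appendix, $p_k=\sigma_{k-1}/\sigma_k$, where $\sigma_t:=\sum_{j=1}^tj\kappa^{j-1}$. The hypothesis says that $\kappa\ge(k-1)^2$. Therefore
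\[
\sigma_k-\kappa\sigma_{k-1}=\sum_{j=0}^{k-1}\kappa^j\ge\frac{\kappa\,\sigma_{k-1}}{k-1}\ge(k-1)\sigma_{k-1}.
\]
Since $d=\kappa+k-1$, this gives $y_k=1-dp_k\ge0$, so the selection is admissible. Apply Lemma~\ref{lem:vertical} at mode $K=k-1$, with the second selection obtained by setting $\theta=1$. We get $\bar\alpha\ge\bar\alpha_{k-1}$, and $P_{k-1}$ attains this value. The closed form follows from $\alpha_{k-1}(k)=\sum_{j=0}^{k-1}\kappa^j$ and $F_{k-1}(k-1)=(k-1)\kappa^{k-1}$.

\section{Concluding Remarks}
Coset-coded Moulin codes attain the entire secure tradeoff region in the cases of Theorem~\ref{thm:main}, so nonlinear codes give no advantage there. Lemma~\ref{lem:bounds} also applies without secrecy. It shows that, among all codes, the first segment of the cascade tradeoff is optimal for every $n>d\ge k\ge2$, and the second is optimal when $k\ge4$ and $d\ge2k-3$.

We have not proved \eqref{eq:region} for all parameters. By \eqref{eq:hyp}, it would suffice to find $k$-bounds that are tight at any two consecutive modes. For modes $2$ and $3$, our weighted sum acquires negative multipliers when $d-k$ is small compared with $k$, which is why $\delta$ appears in \eqref{eq:cond}. For higher modes, we have such a bound only for the pair $k-2$, $k-1$.

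\appendix[Proof of the Technical Lemmas]

{\em Proof of Lemma~\ref{lem:bin}.} Let $d=k+r$ and $\Theta=(pF-qa)/(u+\kappa w)$. We have
\[
(u+\kappa w)\big[(k-1)b+\varepsilon\big]-d(ub+w\varepsilon)=\big[(k-1)w-u\big](\kappa b-\varepsilon)\ge0 .
\]
Hence every symmetric array satisfies
\begin{equation}\label{eq:prebin}
d\,\Theta(a,F)\le(k-1)b+\varepsilon .
\end{equation}
We replace the right side by $g$ by compressing the repair messages.

Let $\rho:=H(\Sm_{\to1})/d$ and $\eta>0$. By symmetry and Han's inequality \cite{Han}, any $t$ of the messages into a node have conditional entropy at most $t\rho$ given the other $d-t$. Take $N$ independent copies of the array. By the Slepian--Wolf theorem for several sources \cite{SW,Cover}, there are functions $\Sm'_{i\to j}$ of $\Sm^N_{i\to j}$, each with at most $2^{N(\rho+\eta)}$ values, from which every $\Sm^N_{\to j}$ is decoded with probability tending to one.

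Condition on the event that all $d+1$ decoders succeed. This changes each joint entropy by $o(N)$ and makes $(\W_i^N,\Sm'_{i\to j})$ an array with exact repair. In this array, any $k-1$ messages into a node have joint entropy at least $Nd\rho-\kappa N(\rho+\eta)-o(N)$. Together with the content of that node, they have entropy at most $Ng+o(N)$. The parameters of the new array, averaged over relabelings, therefore satisfy
\begin{gather*}
a'=Na+o(N),\qquad F'=NF+o(N),\qquad b'\le N(\rho+\eta),\\
\varepsilon'\le Ng-Nd\rho+\kappa N(\rho+\eta)+o(N).
\end{gather*}
Thus $(k-1)b'+\varepsilon'\le N(g+d\eta)+o(N)$. Apply \eqref{eq:prebin} to the symmetrization of the new array and divide by $N$. Letting $N\to\infty$ and then $\eta\to0$ gives $d\,\Theta(a,F)\le g$. \hfill$\square$

\medskip
{\em Proof of Lemma~\ref{lem:order}.} A constant $\U$ gives $V_i\ge0$. For superadditivity, split $\mathcal I$ into two parts and use outputs $\U,\U'$ that are conditionally independent given $\W_x$. Then $I(\W_x;\U,\U')\le I(\W_x;\U)+I(\W_x;\U')$. The pair is also at least as informative about each message as either output alone.

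For \eqref{eq:copy}, let $|\mathcal I|=i-1$ and use the channel $P_{\W_{\mathcal I}|\W_x}$, as in \cite{T1}. Then $I(\W_x;\U)=a-h_i$, and $I(\Sm_{x\to h};\U)=s_i$ for each $h\in\mathcal I$.

Inequality \eqref{eq:order} is an ordered repair bound in the sense of \cite{D}. We prove it with an arbitrary side variable $\U$, which will be needed later. Put $\Z_i:=\Sm_{[1:k]\setminus\{i\}\to i}$. Expanding $H(\W_i,\Sm_{[i+1:k]\to i}|\W_{[1:i-1]},\U)$ in two ways gives
\[
H(\W_i|\W_{[1:i-1]},\U)+\sum_{x=i+1}^kH(\Sm_{x\to i}|\W_{[1:x-1]},\U)\le(k-i)b+H(\W_i|\Z_i,\U).
\]
Equivalently,
\begin{equation}\label{eq:orderU}
\sum_{x=i+1}^kI(\Sm_{x\to i};\W_{[1:x-1]},\U)\ge H(\W_i|\W_{[1:i-1]},\U)-H(\W_i|\Z_i,\U).
\end{equation}
A constant $\U$ gives \eqref{eq:order}. \hfill$\square$

\medskip
{\em Proof of Lemma~\ref{lem:short}.} Partition the nodes into
\[
\mathcal D=[1:k-j],\qquad \mathcal A=[k-j+1:k],\qquad \mathcal E=[k+1:k+\kappa].
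\]
We shorten the array by conditioning on $\W_{\mathcal D}$. Put $a':=h_{k-j+1}$ and $F':=H(\W_{\mathcal A}|\W_{\mathcal D})=\sum_{i\in\mathcal A}h_i$.

Let $e_i$ be the entropy, given $\W_{\mathcal D}$, of the messages from one node to $i$ others, all of these nodes lying outside $\mathcal D$. Put $G:=\sum_{i=1}^{j-1}e_i$ and $e:=e_{j-1}$. For $h\in\mathcal A$, let $\mathsf X_h$ and $\mathsf X'_h$ be the messages from $h$ to the earlier and to the later nodes of $\mathcal A$, respectively.

Attach a channel output $\U_x$ to each $x\in\mathcal A\cup\mathcal E$, independently given the node contents. For any set $\mathcal B$ of these nodes,
\begin{equation}\label{eq:cost}
H(\W_{\mathcal A}|\W_{\mathcal D},\U_{\mathcal B})\ge F'-\sum_{x\in\mathcal B}I(\W_x;\U_x).
\end{equation}
Define
\begin{align*}
N_{\mathcal A}&:=\sum_{x\in\mathcal A}\Big[2I(\W_x;\U_x)+\sum_{h\in\mathcal A,\,h<x}H(\Sm_{x\to h}|\U_x)\Big],\\
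N_{\mathcal E}&:=2\sum_{x\in\mathcal E}I(\W_x;\U_x)+\sum_{h\in\mathcal A}H(\W_h|\Z_h,\U_{\mathcal E}).
\end{align*}
We claim that
\begin{align}
F'&\le a'+G+re,\label{eq:one}\\
2F'+G&\le ja'+N_{\mathcal A}+N_{\mathcal E},\label{eq:two}\\
2F'+je&\le ja'+2G+N_{\mathcal E}.\label{eq:three}
\end{align}

For \eqref{eq:one}, consider $\W_k$, the tuples $\mathsf X_h$ with $h\in\mathcal A\setminus\{k\}$, and the messages from $\mathcal E$ to $\mathcal A\setminus\{k\}$. Together with $\W_{\mathcal D}$, they repair the nodes of $\mathcal A\setminus\{k\}$ in increasing order. Hence $F'\le a'+(G-e)+\kappa e$.

For \eqref{eq:two}, we use the chain rule in two ways, as in \cite{D,MT}. Let $\mathsf Y=(\W_{\mathcal D},\U_{\mathcal A\cup\mathcal E})$ and $\mathsf T_h=(\W_h,\Sm_{[h+1:k]\to h})$. The subscript $<h$ refers to the earlier nodes of $\mathcal A$. Since $\mathsf T_{<h}$ contains $\W_{<h}$,
\[
H(\W_h|\W_{<h},\mathsf Y)+H(\mathsf T_h|\mathsf T_{<h},\mathsf Y)
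\le H(\W_h|\mathsf T_{<h},\mathsf Y)+H(\mathsf T_h|\W_{<h},\mathsf Y).
\]
Summed over $h\in\mathcal A$, the left side equals $2H(\W_{\mathcal A}|\mathsf Y)$. Since $\mathsf T_{<h}$ contains $\mathsf X_h$, the first terms on the right sum to at most $ja'-G$. The second term on the right is at most
\[
\sum_{x=h+1}^kH(\Sm_{x\to h}|\U_x)+H(\W_h|\Z_h,\U_{\mathcal E}).
\]
Now \eqref{eq:cost} gives \eqref{eq:two}.

For \eqref{eq:three}, let $\mathsf Y_h=(\Z_h,\W_{\mathcal D},\U_{\mathcal E})$. The tuple $(\mathsf X_x)_{x\in\mathcal A}$ has entropy at most $G$ given $\W_{\mathcal D}$. Together with $\W_{[1:h-1]}$, it determines $\Z_h$. Therefore
\[
H(\W_{\mathcal A}|\W_{\mathcal D},\U_{\mathcal E})\le G+\sum_{h\in\mathcal A}H(\W_h|\mathsf X_h,\mathsf Y_h).
\]
Reversing the order of $\mathcal A$ gives the same bound with $\mathsf X'_h$ in place of $\mathsf X_h$. Both tuples are functions of $\W_h$, so
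\begin{align*}
H(\W_h|\mathsf X_h,\mathsf Y_h)+H(\W_h|\mathsf X'_h,\mathsf Y_h)
&\le H(\W_h|\mathsf Y_h)+H(\W_h|\mathsf X_h,\mathsf X'_h,\mathsf Y_h)\\
&\le H(\W_h|\Z_h,\U_{\mathcal E})+a'-e .
\end{align*}
Adding the two bounds and using \eqref{eq:cost} gives \eqref{eq:three}.

Multiply \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} by $j$, $j+2r$ and $r$, respectively, and add. Both $G$ and $e$ cancel, leaving
\[
3(j+2r)F'\le j(j+3r+1)a'+(j+2r)N_{\mathcal A}+(j+3r)N_{\mathcal E}.
\]
It remains to choose the channels. Nearly optimal channels in \eqref{eq:V} make $N_{\mathcal A}$ at most $\binom j2b-\sum_{i<j}V_i$, up to an arbitrarily small error. Exact repair gives $H(\W_h|\Z_h,\U_{\mathcal E})\le\sum_{x\in\mathcal E}H(\Sm_{x\to h}|\U_x)$, so $N_{\mathcal E}$ can likewise be made at most $\kappa(jb-V_j)$. A constant $\U_{\mathcal E}$ gives $N_{\mathcal E}=j\varepsilon$ instead. \hfill$\square$

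\medskip
{\em Proof of Lemma~\ref{lem:bounds}.} In each part we derive an inequality of the form required by Lemma~\ref{lem:bin}. The resulting bound is tight at mode $m$ exactly when that inequality is an equality at
\begin{equation}\label{eq:sub}
a=\alpha_m(k),\qquad b=\beta_m(k),\qquad F=F_m(k),\qquad \varepsilon=\kappa b .
\end{equation}

(a) Sum \eqref{eq:order} over $i$ and use $s_x\le b$. This gives $F\le\binom k2b+k\varepsilon$, and $\binom k2+k\kappa=F_1(k)$.

(b) Take $j=k$ in \eqref{eq:short} and use $V_i\ge0$:
\[
3(k+2r)F-k(k+3r+1)a\le(k+2r)\binom k2b+k(k+3r)\varepsilon .
\]
Lemma~\ref{lem:bin} applies. To check tightness, put
\[
E_t(j):=3(j+2r)F_t(j)-j(j+3r+1)\alpha_t(j)-\Big[(j+2r)\binom j2+\kappa j(j+3r)\Big]\beta_t(j).
\]
By \eqref{eq:pascal},
\[
E_t(j)=\big[(t+1)(2j+3r-1)-3(j+2r)\big]\binom j{t+1}-3\binom j3\beta_t(j).
\]
Substituting $\beta_1(j)=1$, $\beta_2(j)=j-1+r$ and $\beta_3(j)=\binom{j-1}2+r(j-1+r)$ gives
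\begin{equation}\label{eq:E}
E_1(j)=E_2(j)=0,\qquad E_3(j)=-(j+2r)\binom j4-\kappa(j+3r)\binom j3 .
\end{equation}
The first two identities, with $j=k$, prove (b).

For (c) and (d), we use \eqref{eq:short} with the second entry of the minimum. To check tightness at $m\in\{2,3\}$, extend \eqref{eq:sub} by the numerical assignment
\begin{equation}\label{eq:sub2}
h_i=a-\binom{i-1}m,\qquad s_i=\binom{i-2}{m-1}\ \ (i\ge2),\qquad V_{i-1}=v_i=(m-2)\binom{i-1}m .
\end{equation}
It makes \eqref{eq:copy} and \eqref{eq:order} equalities, and it gives $\sum_ih_i=F$, $h_2=a$ and $v_2=v_3=0$. It also makes \eqref{eq:short} an equality. Indeed, Vandermonde's identity gives
\[
\Big(h_{k-j+1},\ b,\ \sum_{i>k-j}h_i\Big)=\sum_{t=1}^m\binom{k-j}{m-t}\big(\alpha_t(j),\beta_t(j),F_t(j)\big),
\]
and the equality then follows from \eqref{eq:E}.

(c) We choose weights for the inequalities \eqref{eq:short} so that $h_2,\dots,h_k$ end up with a common coefficient. Put
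\[
\mu_j:=1+\frac r{j+3r+1},\qquad \eta_j:=\frac{\mu_j}{j+3r},\qquad \Omega:=k+\kappa\mu_{k-1}.
\]
The hypothesis $r\ge k-3$ gives $\Omega\ge2k-2$. Direct calculation shows that
\[
(j+2r)\eta_j=1+\kappa(\mu_j-\mu_{j-1}),\qquad j(j+3r+1)\eta_j+3\kappa\mu_{j-1}=j+4\kappa .
\]
The first identity telescopes:
\[
\sum_{j=i}^{k-1}(j+2r)\eta_j=\Omega-i-\kappa\mu_{i-1},\qquad i\in[3:k].
\]
Multiply \eqref{eq:short} by $\eta_j$ and sum over $j\in[3:k-1]$. By these identities, the result is
\begin{equation}\label{eq:weighted}
\sum_{i=2}^k\lambda_ih_i+\sum_{i=2}^k\omega_iV_{i-1}\le ub,\qquad u:=\sum_{i=2}^k(i-1)\omega_i,
\end{equation}
where
\begin{align*}
\lambda_i&=3\Omega-4(k+1-i)-4\kappa\quad(2\le i<k),&\lambda_k&=\lambda_{k-1},\\
\omega_i&=\Omega-i\quad(4\le i\le k),&\omega_2&=\omega_3=\Omega-3-\kappa\mu_2>0 .
\end{align*}

Since $s_i\le a-h_i$, we have $v_2,v_3\le0$. Together with $V_1,V_2\ge0$ and \eqref{eq:copy}, this gives $\omega_iV_{i-1}\ge(\Omega-i)v_i$ for all $i\in[2:k]$. Next, $\sum_{i=1}^{x-1}(\Omega-2i)=(x-1)(\Omega-x)$. Hence \eqref{eq:order} gives
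\[
\sum_{x=2}^k(\Omega-x)(x-1)s_x\ge\sum_{i=1}^{k-1}(\Omega-2i)(h_i-\varepsilon)+(\Omega-2k+4)(h_k-\varepsilon).
\]
The multipliers are nonnegative because $\Omega\ge2k-2$. The last term uses \eqref{eq:order} with $i=k$.

Insert these two estimates into \eqref{eq:weighted}. For $2\le i<k$, the coefficient of $h_i$ becomes
\[
\lambda_i+2(\Omega-i)+(\Omega-2i)=6\Omega-4(k+1+\kappa)=:\Lambda .
\]
The coefficient of $h_k$ is $\lambda_k+2(\Omega-k)+(\Omega-2k+4)$, which also equals $\Lambda$. Moreover $\Lambda>0$, since $\Omega\ge k+\kappa$. Using $h_1=a$, we obtain
\[
\Lambda F-\Big[\Lambda-(\Omega-2)+2\sum_{i=2}^k(\Omega-i)\Big]a\le ub+w\varepsilon,\qquad w:=k(\Omega-k-1)+4 .
\]
The bracket is positive. Also $0<u\le\sum_{i=2}^k(i-1)(\Omega-i)=k(k-1)\big(\frac\Omega2-\frac{k+1}3\big)$, so
\[
(k-1)w-u\ge k(k-1)\Big[\frac\Omega2-\frac{2(k+1)}3+\frac4k\Big]\ge k(k-1)\Big[\frac{k-5}3+\frac4k\Big]>0 .
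\]
Thus Lemma~\ref{lem:bin} applies. Every step in the derivation of the entropy inequality is an equality under \eqref{eq:sub2}, so the bound is tight at modes $2$ and $3$.

(d) Summing \eqref{eq:copy} and \eqref{eq:order} over $i$ gives
\[
\sum_{i=0}^{k-1}V_i\ge Q:=3F-2ka-k\varepsilon .
\]
Since $V_{k-1}\ge V_i+V_{k-1-i}$ for each $i$, it follows that $V_{k-1}\ge2Q/k$.

Take $j=k-1$ in \eqref{eq:short}. Use $h_2\le a$ and the identity $\kappa(j+3r)=(j+2r)+r(k+3r)$. With $w:=k(k-1)+4rk+6r^2$, we obtain
\[
3(k-1+2r)(F-a)-(k-1)(k+3r)a+\frac wk(3F-2ka)\le\frac{(k-1)w}2\,b+w\varepsilon .
\]
Lemma~\ref{lem:bin} applies, with $u+\kappa w=w(k+2r+1)/2$.

Under \eqref{eq:sub2} with $m=2$, every step is an equality. With $m=3$, the only strict step is $V_{k-1}\ge2Q/k$. Its slack is $\frac12\binom{k-1}3$ and its multiplier is $r(k+3r)$. Therefore
\[
\beta_3(k)-\Theta(\alpha_3(k),F_3(k))=\frac{r(k+3r)\binom{k-1}3}{w(k+2r+1)} .
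\]
The stated estimate follows from $w\ge(k-1)(k+r)(k+3r)/k$.

(e) Define $C_j$ as $V_j$ is defined in \eqref{eq:V}, but with the factor $2$ replaced by $j-1$. Then $C_1\le b$. Put $R:=ka-F$. We claim that
\begin{equation}\label{eq:C}
C_{j-1}\ge ja-(j-1)R-\min\{j\varepsilon,\ \kappa(jb-C_j)\},\qquad j\in[2:k].
\end{equation}
Use $\mathcal D,\mathcal A,\mathcal E$ and $\U_{\mathcal E}$ as in the proof of Lemma~\ref{lem:short}. Label the nodes so that the minimum defining $C_{j-1}$ is attained by node $k$ and the set $\mathcal A\setminus\{k\}$. Let
\[
J:=H(\W_{\mathcal A}|\W_{\mathcal D},\U_{\mathcal E}),\qquad c_x:=I(\W_x;\W_{[1:x-1]},\U_{\mathcal E}),
\]
so that $\sum_{x\in\mathcal A}c_x=ja-J$.

Sum \eqref{eq:orderU} over $i\in\mathcal A$ with $\U=\U_{\mathcal E}$, and group the left side by the sender $x$. A sender $x<k$ has at most $j-2$ terms, each at most $c_x$. The sender $k$ contributes at most $C_{j-1}+(j-2)c_k$, because $(\W_{[1:k-1]},\U_{\mathcal E})$ is the output of a channel with input $\W_k$. Hence
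\[
C_{j-1}+(j-2)(ja-J)\ge J-\sum_{i\in\mathcal A}H(\W_i|\Z_i,\U_{\mathcal E}).
\]
Since $J\ge F-(k-j)a-\sum_{x\in\mathcal E}I(\W_x;\U_x)$, this gives
\[
C_{j-1}\ge ja-(j-1)R-(j-1)\sum_{x\in\mathcal E}I(\W_x;\U_x)-\sum_{i\in\mathcal A}H(\W_i|\Z_i,\U_{\mathcal E}).
\]
Constant channels give the first entry of the minimum in \eqref{eq:C}. Channels that are nearly optimal for $C_j$ give the second.

Iterate \eqref{eq:C}, using the second entry for $j<k$ and the first for $j=k$:
\begin{equation}\label{eq:last}
\sum_{j=2}^k\kappa^{j-2}\big[ja-(j-1)(ka-F)\big]\le\Big(\sum_{j=1}^{k-1}j\kappa^{j-1}\Big)b+k\kappa^{k-2}\varepsilon .
\end{equation}
The coefficient of $a$ is nonpositive and that of $b$ is at most $\binom k2\kappa^{k-2}$, so Lemma~\ref{lem:bin} applies.

For $m\in\{k-2,k-1\}$, substitution \eqref{eq:sub} gives $j(a-\kappa b)-(j-1)R=\binom{k-j}{m+1-j}$. Equality in \eqref{eq:last} then amounts to
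\[
\beta_m(k)=\sum_{j=2}^k\kappa^{j-2}\binom{k-j}{m+1-j}.
\]
This follows by iterating $\beta_m(k)=\binom{k-2}{m-1}+\kappa\beta_{m-1}(k-1)$, with $\beta_0=0$, which is a consequence of \eqref{eq:pascal}. \hfill$\square$

\end{document}
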